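\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\title{A Short Proof of the Capacity Region of Discrete Memoryless Biometric Identification Under Noisy Enrollment and Weak Secrecy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yachongka and Yagi (2019) determined the trade-off among identification, secrecy, template, and privacy-leakage rates for a biometric identification system with noisy enrollment. Their theorem concerns memoryless sources and channels over finite alphabets, a secret generated from the enrolled data, and the weak secrecy criterion. We give a short, self-contained proof of the whole theorem, including the maximum error criterion and the cardinality bound. The codewords are chosen greedily, and one estimate on the gain of a greedy step replaces the random-coding analysis. The secrecy and privacy conditions then follow from Markov's and Jensen's inequalities. The proof needs no covering, packing, Markov, or selection lemma. In the converse, all three rate bounds come from one inequality.
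\end{abstract}

\section{Introduction}

A biometric identification system (BIS) recognizes a person from a measurement of a physical feature, such as a fingerprint or an iris. The feature is measured once at enrollment, when a record called a template is placed in a database, and again when the person asks to be identified. Both measurements are noisy. Since the feature cannot be replaced if it is disclosed, the template should reveal little about it.

The information-theoretic study of the BIS began with O'Sullivan and Schmid \cite{OS} and with Willems et al.\ \cite{willems}, who found the identification capacity. Tuncel \cite{tuncel} limited the size of the templates. Ignatenko and Willems \cite{IW} required the system to recover a secret as well as an identity, and bounded the privacy-leakage under noiseless enrollment. Kittichokechai and Caire \cite{KC} added an adversary. G\"unl\"u and Kramer \cite{GK} treated noisy enrollment of a single individual. Yachongka and Yagi \cite{YY19} then obtained the region of all four rates for noisy enrollment of exponentially many individuals.

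The proof in \cite{YY19} uses two auxiliary random variables (RVs) and a layered random code. It bounds the error probability by the covering, Markov, and packing lemmas. It bounds the leakages by an entropy lemma for typical sequences from \cite{KOSC} and by Fano's inequality for a virtual decoder, and it extracts a code by the selection lemma. The same authors later removed the second auxiliary RV \cite{YY20} (see the account in \cite{YY22}). The one-layer argument, as presented in \cite{YYO} for Gaussian sources, still uses a random codebook, four error events, and entropy bounds for typical sequences. Another proof \cite{YYstrong} also gives strong secrecy. It relies on the output statistics of random binning \cite{YAG}, and it keeps the virtual decoder and the selection lemma.

Our aim is a simpler proof of the theorem of \cite{YY19} in its original setting of finite alphabets, memoryless sources and channels, and weak secrecy. The proof has three steps.
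\begin{enumerate}[label=\arabic*)]
\item We choose the codewords one at a time, each to increase the probability of success as much as possible. The gain of each step is at least proportional to the remaining shortfall, and the gains sum to at most one. Hence the final shortfall is small.
\item For this fixed code, Markov's inequality shows that on the success event no encoder output is likely, and that no template is too likely given the bio-data and its second measurement. These two facts give all the secrecy and privacy conditions.
\item One application of Fano's inequality, combined with the chain rule, gives the three converse bounds.
\end{enumerate}
Apart from these inequalities, we use only the weak law of large numbers, Jensen's inequality, basic properties of entropy \cite{cover}, and elementary facts on polytopes and compactness.

Several ingredients are borrowed. A codeword table with templates as rows and secrets as columns is a Wyner--Ziv code \cite{WZ}, used in this way in \cite{GK,YYO}. Rating a codeword by a conditional probability of typicality is the idea of the modified typical set used in \cite{YYO}. Choosing codewords successively, while excluding earlier decoding sets, is due to Feinstein \cite{Fein}; see \cite{CK} for maximal codes in source networks. Comparing a greedy gain with an average gain is standard in submodular maximization \cite{NWF}, and Barman and Fawzi \cite{BF} applied it to channel coding. Bounds of the same kind as our Lemma~\ref{lem:greedy} are known from one-shot random coding \cite{WKT,LA}. Our contribution is the short direct part obtained from steps 1) and 2). The converse condenses known arguments: its auxiliary RV is that of \cite{YY19}, and a single Fano bound is already reused for all rates in \cite{YYO}.

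Sect.~\ref{sec:model} fixes the notation and the model, and Sect.~\ref{sec:result} states the theorem. Sect.~\ref{sec:proof} contains the proof, with two short lemmas deferred to the appendices. Sect.~\ref{sec:concl} concludes.

\section{System Model}\label{sec:model}

\subsection{Notation}
All alphabets are finite, and logarithms have base two. We write $[1,M]=\{1,\dots,M\}$ and $A^q=(A_1,\dots,A_q)$. Bold lower-case letters denote fixed sequences of length $n$. The letter $T$ stands for any one of $X$, $Y$, and $Z$, and $\bt$ for the corresponding sequence. A Markov chain is written $A-B-C$. The term $o(1)$ tends to zero as $n\to\infty$ with the other parameters fixed.

\subsection{Model Descriptions}
The system is specified by a source $P_X$, an enrollment channel $P_{Y|X}$, and an identification channel $P_{Z|X}$, all memoryless. Put $P_{XYZ}=P_XP_{Y|X}P_{Z|X}$.

\medskip
\noindent(I) \emph{Enrollment Phase}:

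Individual $i\in\mathcal I=[1,M_I]$ has a bio-data sequence $X_i^n$, which is measured as $Y_i^n$. The pairs $(X_i^n,Y_i^n)$ are independent across individuals, and each is i.i.d.\ according to $P_{XY}$. One deterministic encoder $f:\mathcal Y^n\to[1,M_J]\times[1,M_S]$, common to all individuals, produces the template and the secret
\begin{equation*}
(J(i),S(i))=f(Y_i^n).
\end{equation*}
The database is $\bJ=(J(1),\dots,J(M_I))$.

\medskip
\noindent(II) \emph{Identification Phase}:

An individual $W\in\mathcal I$ is presented, with no prior distribution assumed. The sequence $X_W^n$ passes through $P_{Z|X}$, independently of everything else, and gives $Z^n$. The decoder outputs an estimate $g(Z^n,\bJ)$ of $(W,S(W))$.

We abbreviate $(X_W^n,Y_W^n,J(W),S(W))$ to $(X^n,Y^n,J,S)$ and put $K=(J,S)=f(Y^n)$.

\begin{remark}\label{rem:indep}
Given $W=w$, the triple $(X^n,Y^n,Z^n)$ is i.i.d.\ according to $P_{XYZ}$ and is independent of $(J(i))_{i\ne w}$. In particular, the distribution of $(X^n,Y^n,Z^n,J,S)$ does not depend on $w$.
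\end{remark}

\section{Definitions and Main Results}\label{sec:result}

We use the achievability criterion of \cite{YY19}.

\begin{definition}\label{def:ach}
A tuple $(R_I,R_S,R_J,R_L)$ of nonnegative identification, secrecy, template, and privacy-leakage rates is achievable if, for every $\delta>0$ and all sufficiently large $n$, some pair $(f,g)$ satisfies, for every $i\in\mathcal I$,
\begin{align}
\Pr\{g(Z^n,\bJ)\ne(i,S(i))\mid W=i\}&\le\delta,\label{c:err}\\
\tfrac1n\log M_I&\ge R_I-\delta,\label{c:id}\\
\tfrac1nH(S(i))&\ge R_S-\delta,\label{c:sec}\\
\tfrac1n\log M_J&\le R_J+\delta,\label{c:temp}\\
\tfrac1nI(S(i);J(i))&\le\delta,\label{c:sl}\\
\tfrac1nI(X_i^n;J(i))&\le R_L+\delta.\label{c:pl}
\end{align}
The closure of the set of achievable tuples is the capacity region $\mathcal R$.
\end{definition}

Condition \eqref{c:sl} is the weak secrecy criterion.

\begin{theorem}[Yachongka and Yagi \cite{YY19}]\label{th:main}
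For the BIS of Sect.~\ref{sec:model}, $\mathcal R=\mathcal A$, where $\mathcal A$ is the set of nonnegative tuples satisfying
\begin{align}
R_I+R_S&\le I(Z;U),\label{r:sum}\\
R_J&\ge I(Y;U)-I(Z;U)+R_I,\label{r:temp}\\
R_L&\ge I(X;U)-I(Z;U)+R_I\label{r:pl}
\end{align}
for some test channel $P_{U|Y}$ with $|\mathcal U|\le|\mathcal Y|+2$. The joint distribution is $P_{XYZ}P_{U|Y}$, so that $Z-X-Y-U$.\footnote{One version of \cite{YY19} prints the union over $P_{U|X}$. Its proof uses $P_{U|Y}$ and the chain $Z-X-Y-U$, as stated here.}
\end{theorem}

\begin{remark}\label{rem:unif}
The codes constructed below also satisfy the uniformity condition $\frac1nH(S(i))\ge\frac1n\log M_S-\delta$ of \cite{IW}. The converse does not assume it.
\end{remark}

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

\subsection{Achievability (Direct) Part}

Fix a tuple in $\mathcal A$ with its test channel, and discard all letters of probability zero. Write $I_T=I(T;U)$, so that $0\le R_I\le I_Z\le I_Y$. Given $\delta>0$, put $\epsilon=\delta/7$ and
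\begin{align*}
M_I&=\lceil2^{n(R_I-2\epsilon)}\rceil,\qquad
M_S=\lceil2^{n(I_Z-R_I-2\epsilon)}\rceil,\\
M_J&=\lceil2^{n(I_Y-I_Z+R_I+4\epsilon)}\rceil,\qquad N=M_JM_S.
\end{align*}
Then
\begin{equation}\label{sizes}
N\ge2^{n(I_Y+2\epsilon)},\quad M_IM_S-1\le3\cdot2^{n(I_Z-2\epsilon)},
\end{equation}
where the second bound uses $\lceil a\rceil\lceil b\rceil-1\le ab+a+b$ for $a,b>0$.

For the analysis, let $U^n$ be the output of the memoryless test channel with input $Y^n$. Define the likelihood ratios
\begin{equation*}
r_T(\bu,\bt)=\frac{P_{U^n|T^n}(\bu|\bt)}{P_{U^n}(\bu)}.
\end{equation*}
Let $\cG$ be the set of $(\bu,\bx,\by,\bz)$ such that
\begin{equation*}
2^{n(I_T-\epsilon)}\le r_T(\bu,\bt)\le2^{n(I_T+\epsilon)}\quad\text{for }T=X,Y,Z.
\end{equation*}
Since $\log r_T(U^n,T^n)$ is a sum of $n$ i.i.d.\ terms of mean $I_T$, the weak law of large numbers gives
\begin{equation}\label{lln}
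\gamma_n:=\Pr\{(U^n,X^n,Y^n,Z^n)\notin\cG\}\to0.
\end{equation}
For every fixed $\bu$ we have
\begin{align}
\E[r_T(\bu,T^n)]&=1,\label{mean1}\\
\E[r_Y(\bu,Y^n)\mid X^n=\bx,Z^n=\bz]&=r_X(\bu,\bx).\label{mean2}
\end{align}
Both are the law of total probability, the second using $Z-X-Y-U$.

Say that $\bz$ \emph{matches} $\bu$ if $r_Z(\bu,\bz)\ge2^{n(I_Z-\epsilon)}$. By \eqref{mean1} and Markov's inequality, $Z^n$ matches a fixed $\bu$ with probability at most $2^{-n(I_Z-\epsilon)}$. By \eqref{sizes}, every fixed set $\mathcal L\subseteq\mathcal U^n$ with $|\mathcal L|<M_IM_S$ therefore satisfies
\begin{equation}\label{list}
\Pr\{Z^n\text{ matches some }\bu\in\mathcal L\}\le3\cdot2^{-n\epsilon}.
\end{equation}

\medskip
\noindent\emph{Greedy Code Generation}:

We fill a table of $M_J$ rows and $M_S$ columns with codewords $\bu_1,\dots,\bu_N\in\mathcal U^n$, row by row and from left to right. Repetitions are allowed. The number $k$ of a cell is identified with its position $(j,s)$.

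Suppose that $\bu_1,\dots,\bu_{k-1}$ have been chosen. Let $\cF_k$ be the set of $\bz$ that match a codeword to the left of cell $k$ in the same row. Define the score
\begin{align*}
\phi_k(\bu,\by)=\Pr\{&(\bu,X^n,\by,Z^n)\in\cG,\\
&\qquad Z^n\notin\cF_k\mid Y^n=\by\}.
\end{align*}
It is the chance of success if $\bu$ is placed in cell $k$ and $\by$ is assigned to that cell. Starting from $m_0\equiv0$ and $p_0=0$, put
\begin{align*}
m_k(\by)&=\max\{m_{k-1}(\by),\phi_k(\bu_k,\by)\},\\
p_k&=\E[m_k(Y^n)],
\end{align*}
where $\bu_k$ is chosen to make $p_k$ as large as possible. Note that $0=p_0\le p_1\le\dots\le p_N\le1$.

\medskip
\noindent\emph{Encoding (Enrollment)}:

The encoder maps $\by$ to the first cell $k=(j,s)$ that maximizes $\phi_k(\bu_k,\by)$. The row $j$ is the template, and the column $s$ is the secret.

\medskip
\noindent\emph{Decoding (Identification)}:

Given $\bz$, the decoder finds the first $i$ such that $\bz$ matches a codeword in row $J(i)$. It outputs $i$ and the column of the leftmost match in that row. If there is no such $i$, it outputs $(1,1)$.

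\medskip
\noindent\emph{Analysis of Error Probability}:

Fix any $W=w$ for the rest of the direct part. Define the success event
\begin{equation*}
\cE=\{(\bu_K,X^n,Y^n,Z^n)\in\cG,\ Z^n\notin\cF_K\}.
\end{equation*}
On $\cE$, the codeword $\bu_K$ is the leftmost match of $Z^n$ in row $J$.

\begin{lemma}\label{lem:greedy}
The code above satisfies $\Pr\{\cE\}\ge1-\gamma_n-4\cdot2^{-n\epsilon}$.
\end{lemma}

\noindent(Proof)~~The encoding rule gives $\Pr\{\cE\mid Y^n=\by\}=m_N(\by)$, so $\Pr\{\cE\}=p_N$. Put $L=2^{n(I_Y+\epsilon)}$ and
\begin{equation*}
\Delta_k(\bu,\by)=\max\{\phi_k(\bu,\by)-m_{k-1}(\by),0\}.
\end{equation*}
For every $k\in[1,N]$,
\begin{align}
p_k-p_{k-1}&\overset{\rm(a)}\ge\sum_{\bu,\by}P_{U^n}(\bu)P_{Y^n}(\by)\Delta_k(\bu,\by)\nonumber\\
&\overset{\rm(b)}\ge L^{-1}\,\E[\Delta_k(U^n,Y^n)]\nonumber\\
&\ge L^{-1}\bigl(\E[\phi_k(U^n,Y^n)]-p_{k-1}\bigr)\nonumber\\
&\overset{\rm(c)}\ge L^{-1}\bigl(1-\gamma_n-3\cdot2^{-n\epsilon}-p_N\bigr),\label{gain}
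\end{align}
where
\begin{enumerate}[label=(\alph*)]
\item holds because the greedy gain is $\max_{\bu}\E[\Delta_k(\bu,Y^n)]$, and a maximum is at least an average,
\item holds because $\Delta_k(\bu,\by)>0$ forces $\phi_k(\bu,\by)>0$, hence $r_Y(\bu,\by)\le L$, that is, $P_{U^nY^n}(\bu,\by)\le LP_{U^n}(\bu)P_{Y^n}(\by)$,
\item uses $p_{k-1}\le p_N$ and the chain $U^n-Y^n-(X^n,Z^n)$. By this chain, $\E[\phi_k(U^n,Y^n)]$ is the probability that $(U^n,X^n,Y^n,Z^n)\in\cG$ and $Z^n\notin\cF_k$. We then apply \eqref{lln}, and apply \eqref{list} to the fewer than $M_S$ codewords defining $\cF_k$.
\end{enumerate}
The $N$ gains sum to $p_N\le1$. Thus the last bracket in \eqref{gain} is at most $L/N$, and $L/N\le2^{-n\epsilon}$ by \eqref{sizes}.\qed

\smallskip
The decoder is correct if $\cE$ occurs and $Z^n$ matches no codeword in the rows $J(i)$, $i\ne w$. These rows contain at most $(M_I-1)M_S$ codewords, and they are independent of $Z^n$ by Remark~\ref{rem:indep}. Conditioning on them and using \eqref{list}, we find that the error probability is at most $\gamma_n+7\cdot2^{-n\epsilon}$ for every $w$. This proves \eqref{c:err} for all large $n$.

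\medskip
\noindent\emph{Intermediate Steps}:

The next lemma is a form of the familiar fact that entropy is at least min-entropy.

\begin{lemma}\label{lem:ent}
Let $A$ and $V$ be RVs on finite alphabets, $\cE$ an event, and $\theta$ a real number. Suppose that $\Pr\{A=a,\cE\mid V=v\}\le2^{-\theta}$ for all $a$ and all $v$ with $P_V(v)>0$. Then $H(A|V)\ge\theta\Pr\{\cE\}-1$.
\end{lemma}
\noindent(Proof)~~See Appendix~\ref{app:ent}.\qed

\smallskip
We apply it twice. First, on $\cE$ we have $r_Y(\bu_K,Y^n)\ge2^{n(I_Y-\epsilon)}$. By \eqref{mean1} and Markov's inequality, every cell $k$ satisfies
\begin{align}
\Pr\{K=k,\cE\}&\le\Pr\{r_Y(\bu_k,Y^n)\ge2^{n(I_Y-\epsilon)}\}\nonumber\\
&\le2^{-n(I_Y-\epsilon)}.\label{atom1}
\end{align}

Second, fix $j$, $\bx$, and $\bz$ such that $\cE\cap\{J=j,X^n=\bx,Z^n=\bz\}$ has positive probability. On this event $\bu_K$ is the leftmost match of $\bz$ in row $j$, which is one fixed codeword $\bu$. (That $J$ and $Z^n$ determine the codeword is also the observation behind the virtual decoder of \cite{YY19}.) The definition of $\cG$ gives $r_X(\bu,\bx)\le2^{n(I_X+\epsilon)}$. By \eqref{mean2} and Markov's inequality,
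\begin{align}
&\Pr\{J=j,\cE\mid X^n=\bx,Z^n=\bz\}\nonumber\\
&\quad\le\Pr\{r_Y(\bu,Y^n)\ge2^{n(I_Y-\epsilon)}\mid X^n=\bx,Z^n=\bz\}\nonumber\\
&\quad\le r_X(\bu,\bx)\,2^{-n(I_Y-\epsilon)}\le2^{-n(I_Y-I_X-2\epsilon)}.\label{atom2}
\end{align}
In all other cases the conditional probability on the left is zero whenever it is defined.

Since $\Pr\{\cE\}\to1$, Lemma~\ref{lem:ent} turns \eqref{atom1} and \eqref{atom2} into
\begin{align}
\tfrac1nH(J,S)&\ge I_Y-\epsilon-o(1),\label{ent1}\\
\tfrac1nH(J|X^n,Z^n)&\ge I_Y-I_X-2\epsilon-o(1).\label{ent2}
\end{align}

\medskip
\noindent\emph{Analyses of Identification and Template Rates}:

The choice of sizes gives $\frac1n\log M_I\ge R_I-2\epsilon$ and
\begin{equation}\label{logMJ}
\tfrac1n\log M_J=I_Y-I_Z+R_I+4\epsilon+o(1),
\end{equation}
which is at most $R_J+4\epsilon+o(1)$ by \eqref{r:temp}.

\medskip
\noindent\emph{Analyses of Secrecy Rate and Secrecy-Leakage}:

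We have $H(S|J)\ge H(J,S)-\log M_J$. Subtracting \eqref{logMJ} from \eqref{ent1} gives
\begin{equation*}
\tfrac1nH(S)\ge\tfrac1nH(S|J)\ge I_Z-R_I-5\epsilon-o(1),
\end{equation*}
which is at least $R_S-5\epsilon-o(1)$ by \eqref{r:sum}. Also $\frac1n\log M_S\le I_Z-R_I+o(1)$, so
\begin{equation*}
\tfrac1nI(S;J)\le\tfrac1n\log M_S-\tfrac1nH(S|J)\le5\epsilon+o(1).
\end{equation*}
The last inequality also yields the uniformity in Remark~\ref{rem:unif}.

\medskip
\noindent\emph{Analysis of Privacy-Leakage Rate}:

Subtracting \eqref{ent2} from \eqref{logMJ} gives
\begin{align*}
\tfrac1nI(X^n;J)&\le\tfrac1n\log M_J-\tfrac1nH(J|X^n,Z^n)\\
&\le I_X-I_Z+R_I+6\epsilon+o(1),
\end{align*}
which is at most $R_L+6\epsilon+o(1)$ by \eqref{r:pl}.

None of these bounds depends on $w$. As $\delta=7\epsilon$, conditions \eqref{c:err}--\eqref{c:pl} hold for all large $n$. Hence $\mathcal A\subseteq\mathcal R$.\qed

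\subsection{Converse Part}

We first state the passage from sequences to single letters.

\begin{lemma}\label{lem:single}
Let $(X^n,Y^n,Z^n)$ be i.i.d.\ according to $P_XP_{Y|X}P_{Z|X}$, and let $K$ be a function of $Y^n$. There is a test channel $P_{U|Y}$ with $|\mathcal U|\le|\mathcal Y|+2$ such that
\begin{align}
I(Z^n;K)&\le nI(Z;U),\label{sl:z}\\
I(T^n;K)&\ge nI(T;U)\quad\text{for }T=X,Y.\label{sl:t}
\end{align}
\end{lemma}
\noindent(Proof)~~See Appendix~\ref{app:single}.\qed

\smallskip
Take an achievable tuple, a number $\delta\in(0,1)$, and a code satisfying \eqref{c:err}--\eqref{c:pl}. Let $W$ be uniform on $\mathcal I$ and independent of the enrollment data. By \eqref{c:err}, the error probability is at most $\delta$. Let $U$ be given by Lemma~\ref{lem:single} for $K=(J,S)$. Then
\begin{align*}
&\log M_I+H(S|J)\overset{\rm(a)}=H(W,S|\bJ)\\
&\qquad\le I(Z^n;W,S,\bJ)+H(W,S|Z^n,\bJ)\\
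&\qquad\overset{\rm(b)}=I(Z^n;K)+H(W,S|Z^n,\bJ)\\
&\qquad\overset{\rm(c)}\le nI(Z;U)+1+\delta\log(M_I|\mathcal Y|^n),
\end{align*}
where
\begin{enumerate}[label=(\alph*)]
\item holds because $W$ is independent of $\bJ$, and Remark~\ref{rem:indep} gives $H(S|W,\bJ)=H(S|J)$,
\item holds because Remark~\ref{rem:indep} gives $H(Z^n|W,S,\bJ)=H(Z^n|K)$,
\item uses \eqref{sl:z} and Fano's inequality, since $(W,S)$ takes at most $M_I|\mathcal Y|^n$ values.
\end{enumerate}
Move $\delta\log M_I$ to the left, divide by $n$, and use \eqref{c:id}. With $\eta=\frac1n+\delta(1+R_I+\log|\mathcal Y|)$, we obtain
\begin{equation}\label{key}
R_I+\tfrac1nH(S|J)\le I(Z;U)+\eta.
\end{equation}

\medskip
\noindent\emph{Analyses of Identification and Secrecy Rates}:

Conditions \eqref{c:sec} and \eqref{c:sl} give $\frac1nH(S|J)\ge R_S-2\delta$. So \eqref{key} yields
\begin{equation}\label{conv1}
R_I+R_S\le I(Z;U)+\eta+2\delta.
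\end{equation}

\medskip
\noindent\emph{Analyses of Template and Privacy-Leakage Rates}:

For $T=X,Y$, the chain rule gives $I(T^n;K)\le I(T^n;J)+H(S|J)$. By \eqref{sl:t} and \eqref{key},
\begin{equation}\label{conv2}
\tfrac1nI(T^n;J)\ge I(T;U)-I(Z;U)+R_I-\eta.
\end{equation}
For $T=Y$, the left side is at most $\frac1n\log M_J\le R_J+\delta$. For $T=X$, it is at most $R_L+\delta$ by \eqref{c:pl}.

Now take a sequence of codes with $\delta\to0$ and $n\to\infty$, so that $\eta\to0$. Their test channels lie in the compact set of $|\mathcal Y|\times(|\mathcal Y|+2)$ stochastic matrices, on which each $I(T;U)$ is continuous. By \eqref{conv1} and \eqref{conv2}, any limit point satisfies \eqref{r:sum}--\eqref{r:pl}. Thus every achievable tuple lies in $\mathcal A$. The same compactness shows that $\mathcal A$ is closed, and so $\mathcal R\subseteq\mathcal A$.\qed

\section{Conclusions and Future Works}\label{sec:concl}

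We have reproved the capacity theorem of \cite{YY19} for the discrete memoryless BIS with noisy enrollment, a generated secret, and weak secrecy. Because the code is fixed from the start, the one bound \eqref{list} controls confusion both between secrets and between individuals. For the same reason, no entropy has to be averaged over codebooks.

The greedy construction is an existence argument and is not computationally efficient. It does not establish strong secrecy, for which we refer to \cite{YYstrong}. It would be interesting to know whether a greedy rule that also balances the probabilities of the cells gives an equally short proof of that result.

\appendices
\section{Proof of Lemma \ref{lem:ent}}\label{app:ent}

Let $1_{\cE}$ be the indicator of $\cE$, and put $\xi=P_{A|V}(A|V)\,2^{\theta1_{\cE}}$, which is positive with probability one. By the hypothesis,
\begin{equation*}
\E[\xi1_{\cE}]=2^\theta\sum_{a,v}P_{AV}(a,v)\Pr\{A=a,\cE\mid V=v\}\le1.
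\end{equation*}
Outside $\cE$ we have $\xi\le1$, so $\E[\xi]\le2$. Jensen's inequality now gives
\begin{equation*}
\theta\Pr\{\cE\}-H(A|V)=\E[\log\xi]\le\log\E[\xi]\le1,
\end{equation*}
as claimed.\qed

\section{Proof of Lemma \ref{lem:single}}\label{app:single}

For $q\in[1,n]$, put $U_q=(K,Z^{q-1})$. This is a function of $Y_q$ and of letters at other times, which are independent of $(X_q,Y_q,Z_q)$. Hence $U_q-Y_q-(X_q,Z_q)$. Let $Q$ be uniform on $[1,n]$ and independent of everything else. Set $U=(Q,U_Q)$ and $(X,Y,Z)=(X_Q,Y_Q,Z_Q)$. These RVs have a joint distribution of the form $P_{XYZ}P_{U|Y}$.

For $T=X,Y$, we have the chain $Z^{q-1}-T^{q-1}-Y^{q-1}$. It is trivial for $T=Y$, and it follows from $Z-X-Y$ for $T=X$. Letters from time $q$ onward are independent of the earlier ones, so the chain extends to $Z^{q-1}-T^{q-1}-(Y^n,T_q)$. Since $K$ is a function of $Y^n$,
\begin{align*}
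H(T^n|K)&=\sum_{q=1}^nH(T_q|K,T^{q-1},Z^{q-1})\\
&\le\sum_{q=1}^nH(T_q|U_q)=nH(T|U).
\end{align*}
For $T=Z$, the same display holds with equality by the chain rule. Subtracting from $H(T^n)=nH(T)$ gives \eqref{sl:z} and \eqref{sl:t}.

It remains to shrink the alphabet, which we do by the usual support argument (cf.\ \cite{CK}). Consider the vectors $\lambda\ge0$, indexed by the support of $U$, that satisfy the $|\mathcal Y|+2$ linear equations
\begin{align*}
\textstyle\sum_u\lambda(u)P_{Y|U}(y|u)&=P_Y(y)&&(y\in\mathcal Y),\\
\textstyle\sum_u\lambda(u)H(T|U=u)&=H(T|U)&&(T=X,Y).
\end{align*}
Summing over $y$ shows that each such $\lambda$ is a probability vector. These vectors therefore form a bounded polytope, and it contains $P_U$. The linear function $\sum_u\lambda(u)H(Z|U=u)$ attains its minimum at a vertex $\lambda^*$. A vertex has no more nonzero entries than there are equations, so $\lambda^*$ has at most $|\mathcal Y|+2$.

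Replace the joint distribution by $\lambda^*(u)P_{Y|U}(y|u)P_{XZ|Y}(x,z|y)$. This preserves $P_{XYZ}$, the chain $Z-X-Y-U$, $I(X;U)$, and $I(Y;U)$, and it does not decrease $I(Z;U)$. Hence \eqref{sl:z} and \eqref{sl:t} still hold.\qed

\end{document}
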